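\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Operator splitting for the hypergraph $p$-Laplacian: a counterexample and a short proof of a corrected convergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Liu and Burger proposed an algorithm for the hypergraph $p$-Laplacian that visits the hyperedges cyclically and takes one proximal ADMM step on each. Their main theorem asserts convergence to a minimizer for every convex data fidelity and every constant step size. We show by an example with three vertices that this theorem is false, so it cannot be proved as stated. Its conclusions hold if and only if the energies assigned to the individual hyperedges have a common minimizer. After a shift of the proximal center, adapted from Malitsky and Tam, they hold for every step size whenever the problem has a solution. Both results follow from one short energy estimate.
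\end{abstract}

\section{Introduction}
Consider a hypergraph $H$ with vertices $V=\{x_1,\dots,x_n\}$, hyperedges $e_1,\dots,e_m\subset V$, and pairwise weights $w_{x,x'}\ge0$. For $p\ge1$, hypergraph $p$-Laplacian regularization is the problem
\begin{equation}\label{eq:J}
 \min_{u\in\R^n}J(u)=\sum_{i=1}^m\max_{x,x'\in e_i}w_{x,x'}|u(x)-u(x')|^p+F(u).
\end{equation}
The convex function $F$ ties $u$ to the data. Given labels $y$ on a set $L\subset V$, two usual choices are the soft constraint $\sum_{x\in L}|u(x)-y(x)|^2$ and the hard constraint $\mathbb{I}_L$, which is $0$ if $u=y$ on $L$ and $+\infty$ otherwise.

Let $D_iu\in\R^{n\times n}$ have the entries $w_{x,x'}^{1/p}(u(x)-u(x'))$ for $x,x'\in e_i$ and zeros elsewhere, and let $g(d)=\|d\|_\infty^p$. Then
\[
 J=\sum_{i=1}^mJ_i,\qquad J_i(u)=g(D_iu)+\frac1mF(u).
\]
Introducing $d_i=D_iu$ leads to the Lagrangian
\[
 \mathcal L(u,d;\lambda)=F(u)+\sum_{i=1}^m\big(g(d_i)+\ip{\lambda_i}{D_iu-d_i}\big),
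\]
where $d=(d_1,\dots,d_m)$ and $\lambda=(\lambda_1,\dots,\lambda_m)$.

In \cite{SLB}, Shi, Liu and Burger treat $J_1,\dots,J_m$ in cyclic order. Each receives one proximal step of the alternating direction method of multipliers (ADMM), with step size $\tau>0$ and penalty $\rho>0$. For every convex $F:\R^n\to\R$, their Theorem 4 claims the following about the iterates.
\begin{itemize}
 \item[(C1)] The sequence $(u^k,d^k,\lambda^k)$ is bounded, and $u^k$, $d_i^k$, $D_iu^k-d_i^k$ converge for each $i$.
 \item[(C2)] $F(u^k)+\sum_{i}g(d_i^k)\to\inf J$.
 \item[(C3)] Every limit point of $(u^k,d^k,\lambda^k)$ is a saddle point of $\mathcal L$.
\end{itemize}
For $m=1$ the method is the proximal ADMM, whose convergence is known \cite{ZBO}. For $m\ge2$, cyclic methods with a constant step size are known to be prone to oscillation; see \cite{Bert} for incremental methods and \cite{BCC} for periodic projections. The same happens here. We give an example with $n=3$, $m=2$ and the soft constraint in which $J$ has a unique minimizer and (C1), (C2), (C3) all fail.

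Either the hypothesis or the algorithm must therefore change, and we treat both possibilities. For the unchanged algorithm, (C1)--(C3) hold exactly when $J_1,\dots,J_m$ have a common minimizer. If the center of the proximal term is suitably shifted, they hold exactly when $J$ has a minimizer. The latter condition is already implied by (C1) and (C3), so no algorithm can do without it. In both cases $\tau$ and $\rho$ are arbitrary, the multipliers converge as well, and the hard constraint is allowed.

The shift comes from the resolvent splitting of Malitsky and Tam \cite[(8)--(9)]{MT}, which is the closest earlier work to the modified algorithm. A related sequential scheme appears in \cite{BCLN}. We apply the rule for the intermediate operators in \cite{MT} all the way around the cycle, and replace each exact resolvent by the single ADMM step of \cite{SLB}.

The proof uses two classical ideas. One is to follow the combination $\lambda_i+\rho d_i$, as in the Douglas--Rachford interpretation of ADMM \cite{Gabay,EB}. The other is Fej\'er monotonicity \cite[Chapter 5]{BC}. They reduce the main estimate to the monotonicity of two subdifferentials and one expansion of squares. In contrast to the argument in \cite{SLB}, this estimate involves no function values and no summation over a cycle. No convergence theorem is quoted, and no lemma of \cite{SLB} is used.

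Section 2 describes the original and the shifted algorithm as one family, and Section 3 proves the convergence theorem. Section 4 presents the counterexamples and locates the gap in \cite{SLB}. Section 5 gives a summary.

\section{Proposed algorithm}
Matrices are regarded as vectors, with the Euclidean inner product $\ip{\cdot}{\cdot}$, its norm $\|\cdot\|$, and the maximum norm $\|\cdot\|_\infty$. Hyperedge indices are read modulo $m$. We assume throughout that $F:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. This includes $\mathbb{I}_L$ and every finite convex function.

We need only the following textbook facts \cite[Sections 23--24]{Rock}. If $f$ is proper, convex and lower semicontinuous, then $\partial f$ has convex values and a closed graph, and it is monotone:
\[
 \ip{q-q'}{u-u'}\ge0\qquad\text{for } q\in\partial f(u),\ q'\in\partial f(u').
\]
If moreover $h$ is finite and convex and $A$ is linear, then $\partial(f+h\circ A)(u)=\partial f(u)+A^T\partial h(Au)$. We call this the sum rule.

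\subsection{Operator-splitting algorithm with a shift}
Algorithm \ref{alg} has one new parameter $\theta\in[0,1)$. For $\theta=0$ the vectors $v_i$ stay zero, and it is exactly Algorithm 1 of \cite{SLB}. For $\theta>0$, the vector $v_i$ accumulates the changes made to $u$ on the visits to $e_i$. It acts as a multiplier for the requirement that these changes vanish. Both subproblems are strongly convex, so the iterates are well defined.

\begin{algorithm}[H]
\caption{Operator splitting for \eqref{eq:J} with shift parameter $\theta$.}
\label{alg}
\begin{algorithmic}
\REQUIRE $\tau>0$, $\rho>0$, $0\le\theta<1$, $u^0\in\R^n$.
\STATE Set $d_j^0=\lambda_j^0=0\in\R^{n\times n}$ and $v_j^0=0\in\R^n$ for $j=1,\dots,m$.
\FOR{$k=0,1,2,\dots$}
\STATE With $i=i_k=\operatorname{mod}(k,m)+1$, compute
\begin{align}
 u^{k+1}&=\arg\min_u\ \frac1mF(u)+\frac1{2\tau}\big\|u-u^k-\theta(v_{i+1}^k-v_i^k)\big\|^2\notag\\
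 &\hspace{7em}+\ip{\lambda_i^k}{D_iu-d_i^k}+\frac\rho2\|D_iu-d_i^k\|^2,\label{eq:u}\\
 d_i^{k+1}&=\arg\min_d\ g(d)+\ip{\lambda_i^k}{D_iu^{k+1}-d}+\frac\rho2\|D_iu^{k+1}-d\|^2,\label{eq:d}\\
 \lambda_i^{k+1}&=\lambda_i^k+\rho(D_iu^{k+1}-d_i^{k+1}),\label{eq:l}\\
 v_i^{k+1}&=v_i^k+\theta(u^{k+1}-u^k).\label{eq:v}
\end{align}
\STATE Leave $d_j,\lambda_j,v_j$ unchanged for $j\ne i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A local variant for the hard constraint}\label{sec:local}
For $F=\mathbb{I}_L$, a step of the algorithm in \cite{SLB} touches only one hyperedge. The shift can be arranged to keep this feature. Let $u^0=y$ on $L$, and let $S$ be the set of vertices that lie in at least two hyperedges. We require $v_i$ to vanish outside $e_i\cap S$ and perform \eqref{eq:v} only on that set. Define $\hat v_i=0$ outside $S$ and, for $x\in S$,
\[
 \hat v_i(x)=v_l(x),\quad\text{where $e_l$ is the first of $e_i,e_{i+1},\dots$ that contains $x$.}
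\]
In \eqref{eq:u}, replace $v_{i+1}^k-v_i^k$ by $\hat v_{i+1}^k-\hat v_i^k$. This difference vanishes outside $e_i$, hence so does $u^{k+1}-u^k$. The additional storage is $O(\sum_i|e_i|)$, and the additional work in one step is $O(|e_i|)$.

\section{Convergence analysis}
The right hypothesis turns out to be
\begin{equation}\label{eq:A}\tag{A}
 \begin{cases}
  J_1,\dots,J_m\text{ have a common minimizer},&\text{if }\theta=0,\\
  J\text{ has a minimizer},&\text{if }0<\theta<1.
 \end{cases}
\end{equation}
We call $(u,d,\lambda,v)$ an \emph{equilibrium} if, for every $i$,
\begin{equation}\label{eq:eq}
 d_i=D_iu,\qquad \lambda_i\in\partial g(d_i),\qquad
 \frac\theta\tau(v_{i+1}-v_i)-D_i^T\lambda_i\in\frac1m\partial F(u).
\end{equation}

\begin{lemma}\label{lem}
An equilibrium exists if and only if \eqref{eq:A} holds. At an equilibrium, $(u,d,\lambda)$ is a saddle point of $\mathcal L$ and $u$ minimizes $J$.
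\end{lemma}
\begin{proof}
Since $\partial F(u)$ is convex, summing the last relation of \eqref{eq:eq} over $i$ gives $-\sum_iD_i^T\lambda_i\in\partial F(u)$. Together with the first two relations, this is the saddle point condition, and it yields $0\in\partial J(u)$.

If $\theta=0$, the sum rule shows that \eqref{eq:eq} is solvable for a given $u$ exactly when $0\in\partial J_i(u)$ for all $i$. If $\theta>0$ and $u$ minimizes $J$, the sum rule provides $q\in\partial F(u)$ and $\lambda_i\in\partial g(D_iu)$ such that the vectors $q/m+D_i^T\lambda_i$ add up to zero. The recursion $v_1=0$, $v_{i+1}=v_i+\frac\tau\theta(q/m+D_i^T\lambda_i)$ therefore returns to $v_{m+1}=v_1$, and \eqref{eq:eq} holds.
\end{proof}

We can now give the corrected form of \cite[Theorem 4]{SLB}.

\begin{theorem}\label{thm}
Let $\tau,\rho>0$, $0\le\theta<1$ and $u^0\in\R^n$ be arbitrary. If \eqref{eq:A} holds, then the sequence $(u^k,d^k,\lambda^k)$ of Algorithm \ref{alg} converges to a saddle point of $\mathcal L$, and {\rm(C1)--(C3)} hold. Conversely, {\rm(C1)--(C3)} imply \eqref{eq:A}. For $\theta=0$, {\rm(C1)} alone implies \eqref{eq:A}.
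\end{theorem}

\begin{proof}
If $m=1$, the shift in \eqref{eq:u} is zero and $J_1=J$, so in that case we may take $\theta=0$. For $i=i_k$, put
\[
 \delta^k=u^{k+1}-u^k,\qquad r^k=D_iu^{k+1}-d_i^k.
\]
The optimality conditions for \eqref{eq:u} and \eqref{eq:d}, combined with \eqref{eq:l}, are
\begin{gather}
 q^k:=\frac1\tau\big(\theta(v_{i+1}^k-v_i^k)-\delta^k\big)-D_i^T(\lambda_i^k+\rho r^k)\in\frac1m\partial F(u^{k+1}),\label{eq:optu}\\
 \lambda_j^k\in\partial g(d_j^k)\quad\text{for all }j,k.\label{eq:optd}
\end{gather}
Before the first visit to $e_j$, relation \eqref{eq:optd} holds because $0\in\partial g(0)$.

\medskip\noindent\emph{Step 1: energy estimate.}
Assume \eqref{eq:A} and fix any equilibrium $(\bar u,\bar d,\bar\lambda,\bar v)$. A tilde denotes the difference from it, as in $\tilde u^k=u^k-\bar u$. Define
\begin{equation}\label{eq:E}
 z_j^k=\tilde\lambda_j^k+\rho\tilde d_j^k,\qquad
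 E^k=\|\tilde u^k\|^2-2\theta\ip{\tilde v_{i_k}^k}{\tilde u^k}+\sum_j\|\tilde v_j^k\|^2+\frac\tau\rho\sum_j\|z_j^k\|^2.
\end{equation}
By \eqref{eq:optd} and the monotonicity of $\partial g$, we have $\ip{\tilde\lambda_j^k}{\tilde d_j^k}\ge0$. With $2\ip ab\le\|a\|^2+\|b\|^2$, this gives
\begin{equation}\label{eq:lower}
 E^k\ge(1-\theta)\Big(\|\tilde u^k\|^2+\sum_j\|\tilde v_j^k\|^2\Big)
 +\frac\tau\rho\sum_j\big(\|\tilde\lambda_j^k\|^2+\rho^2\|\tilde d_j^k\|^2\big).
\end{equation}

Fix $k$, let $i=i_k$, and drop the superscript $k$. Apply the monotonicity of $\partial F$ to \eqref{eq:optu} and \eqref{eq:eq}. Since $D_i\tilde u^{k+1}=\tilde d_i+r$ and $\ip{\tilde\lambda_i}{\tilde d_i}\ge0$, we obtain
\begin{equation}\label{eq:key}
 P:=\frac1\tau\ip{\theta(\tilde v_{i+1}-\tilde v_i)-\delta}{\tilde u^{k+1}}
 \ \ge\ \ip{\tilde\lambda_i+\rho r}{\tilde d_i+r}
 \ \ge\ \ip{z_i}{r}+\rho\|r\|^2.
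\end{equation}
Iteration $k$ adds $\delta$ to $u$, $\theta\delta$ to $v_i$ and, by \eqref{eq:l}, $\rho r$ to $z_i$. It changes no other $v_j$ or $z_j$, and $v_{i+1}^{k+1}=v_{i+1}^k$. Expanding the four terms of $E$ in turn,
\begin{align*}
 E^{k+1}-E^k
 &=\big(2\ip{\delta}{\tilde u^{k+1}}-\|\delta\|^2\big)
   +2\theta\big(\ip{\tilde v_i}{\tilde u}-\ip{\tilde v_{i+1}}{\tilde u^{k+1}}\big)\\
 &\qquad+\big(2\theta\ip{\tilde v_i}{\delta}+\theta^2\|\delta\|^2\big)
   +\big(2\tau\ip{z_i}{r}+\tau\rho\|r\|^2\big)\\
 &=-2\tau P-(1-\theta^2)\|\delta\|^2+2\tau\ip{z_i}{r}+\tau\rho\|r\|^2.
\end{align*}
Hence, by \eqref{eq:key},
\begin{equation}\label{eq:descent}
 E^{k+1}+(1-\theta^2)\|\delta^k\|^2+\tau\rho\|r^k\|^2\le E^k.
\end{equation}
It follows from \eqref{eq:lower} and \eqref{eq:descent} that
\begin{equation}\label{eq:reg}
 (u^k,d^k,\lambda^k,v^k)\text{ is bounded},\qquad\delta^k\to0,\qquad r^k\to0.
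\end{equation}

\medskip\noindent\emph{Step 2: \eqref{eq:reg} implies that some limit point is an equilibrium.}
Choose multiples $k_l\to\infty$ of $m$ along which the iterates tend to a point $(u^*,d^*,\lambda^*,v^*)$. Fix $i$ and take $k=k_l+i-1$. Then $i_k=i$ and $(d_i^k,\lambda_i^k)=(d_i^{k_l},\lambda_i^{k_l})$. Moreover, $u^{k+1}\to u^*$ and $v^k\to v^*$ as $l\to\infty$, because the increments of $u$ and $v$ tend to zero. Thus $r^k\to0$ gives $d_i^*=D_iu^*$. The graphs of $\partial g$ and $\partial F$ are closed, so \eqref{eq:optd} and \eqref{eq:optu} give the other two relations of \eqref{eq:eq}.

\medskip\noindent\emph{Step 3: convergence.}
Apply Step 1 with the equilibrium found in Step 2. Then $E^k$ is nonincreasing and $E^{k_l}\to0$, so $E^k\to0$. By \eqref{eq:lower}, the whole sequence converges to this equilibrium. Lemma \ref{lem} now yields (C1) and (C3). The vectors $q^k$ are bounded, and \eqref{eq:optu} implies
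\[
 F(u^{k+1})\le F(u^*)+m\ip{q^k}{u^{k+1}-u^*}.
\]
Together with lower semicontinuity, this shows $F(u^k)\to F(u^*)$. As $g$ is continuous, $F(u^k)+\sum_ig(d_i^k)\to J(u^*)=\inf J$, which is (C2).

\medskip\noindent\emph{Step 4: the converse.}
By (C1) and (C3) there is a saddle point, so $J$ has a minimizer. This settles the case $\theta>0$. Now let $\theta=0$, so that $v^k=0$, and assume only (C1), with $u^k\to u^*$ and $d^k\to d^*$. The increments of $\lambda_i$ on successive visits to $e_i$ tend to $\rho(D_iu^*-d_i^*)$. This vector is zero because $\lambda_i^k$ is bounded. Hence \eqref{eq:reg} holds, Step 2 provides an equilibrium, and Lemma \ref{lem} gives \eqref{eq:A}.
\end{proof}

The same proof covers the local variant.

\begin{proposition}
Let $F=\mathbb{I}_L$, $0<\theta<1$, and $u^0=y$ on $L$. Then Theorem \ref{thm} also holds for the algorithm of Section \ref{sec:local}.
\end{proposition}
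\begin{proof}
Apply the linear map $v\mapsto\hat v$ to the $v$-variables in \eqref{eq:eq}, \eqref{eq:optu}, \eqref{eq:key} and in the inner product in \eqref{eq:E}. The sum over $i$ in Lemma \ref{lem} still telescopes.

To construct an equilibrium from a minimizer, take $\lambda_i$ as in that lemma. The set $\partial F(u)$ consists of all vectors supported in $L$, so we need only
\[
 \theta(\hat v_{i+1}-\hat v_i)(x)=\tau(D_i^T\lambda_i)(x)\qquad\text{for }x\notin L.
\]
The right-hand sides vanish when $x\notin e_i$ and add up to zero over $i$. For $x\notin S$ they are therefore all zero. For $x\in S$, run the recursion of Lemma \ref{lem} through the hyperedges containing $x$. On $L$, set $v=0$.

The bound \eqref{eq:lower} persists because $\|\hat v_i\|^2\le\sum_j\|v_j\|^2$. Iteration $k$ leaves $\hat v_{i+1}$ unchanged, since for $x\in e_i\cap S$ the next hyperedge containing $x$ has an index other than $i$. Finally, $\delta$ is supported in $e_i$, where $\hat v_i=v_i$. The expansion of $E^{k+1}-E^k$ is thus the same, except that $\theta^2\|\delta\|^2$ becomes $\theta^2\sum_{x\in S}\delta(x)^2$, which is no larger. So \eqref{eq:descent} holds, and Steps 2--4 apply without change.
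\end{proof}

\section{Counterexamples}
In this section $\theta=0$, so the algorithm is that of \cite{SLB}.

\subsection{An orbit of period two}
Take $n=3$, $e_1=\{x_1,x_2\}$, $e_2=\{x_2,x_3\}$, unit weights, and
\[
 F(u)=|u(x_1)+10|^2+|u(x_3)-10|^2.
\]
For $p=2$, the function $J$ is a strictly convex quadratic. Its minimizer is $\bar u=(-5,0,5)$, and $J(\bar u)=100$. The next result does not depend on Section 3.

\begin{proposition}\label{prop:ex}
Let $p=2$, $\tau=\rho=1$, $a=(-8,3,6)$, $b=(-6,-3,8)$ and $u^0=a$. Then $u^k=a$ for even $k$, $u^k=b$ for odd $k$, and
\[
 F(u^k)+g(d_1^k)+g(d_2^k)\to38.
\]
In particular, each of {\rm(C1)}, {\rm(C2)} and {\rm(C3)} fails.
\end{proposition}
\begin{proof}
A matrix $d$ in the range of $D_i$ has two opposite entries and zeros elsewhere. Half the sum of the squares of the entries in these two positions is a convex minorant of $g$ that agrees with $g$ at $d$. Hence $g(d)=\frac12\|d\|^2$ and $d\in\partial g(d)$. By induction, \eqref{eq:d} and \eqref{eq:l} keep $d_i^k=\lambda_i^k$ in the range of $D_i$, with
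\begin{equation}\label{eq:half}
 d_i^{k+1}=\lambda_i^{k+1}=\tfrac12(D_iu^{k+1}+d_i^k),\qquad i=i_k.
\end{equation}
The last two terms of \eqref{eq:u} then equal $g(D_iu)$ up to a constant. So $u^{k+1}$ is the unique solution of $u^{k+1}+\nabla J_{i_k}(u^{k+1})=u^k$. Since
\[
 \nabla J_1(b)=(-2,6,-2)=a-b,\qquad\nabla J_2(a)=(2,-6,2)=b-a,
\]
the iterates alternate between $a$ and $b$. By \eqref{eq:half}, $d_1^k\to D_1b$ and $d_2^k\to D_2a$. Now $g(D_1b)=g(D_2a)=9$ and $F(a)=F(b)=20$, which gives the limit $38$. Neither $a$ nor $b$ minimizes $J$, so neither of the two limit points is a saddle point.
\end{proof}

\begin{remark}
The example shows where the proof in \cite{SLB} breaks down. After inequality (30) of that paper, a saddle point multiplier $\bar\lambda$ and a cycle $c$ are fixed, and a vector $u$ is said to exist with
\[
 \sum_{i=1}^m\Big(\frac1mF(u^{cm+i})+\ip{\bar\lambda_i}{D_iu^{cm+i}}\Big)=F(u)+\sum_{i=1}^m\ip{\bar\lambda_i}{D_iu}.
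\]
The intermediate value lemma invoked there averages the values of one function, whereas the left-hand side involves $m$ different functions. In Proposition \ref{prop:ex} we may take $\bar\lambda_i=D_i\bar u$. The left-hand side is then $80$, while the right-hand side is $F(u)+10(u(x_3)-u(x_1))\ge150$ for every $u$.
\end{remark}

\subsection{Missing data recovery with sparse labels}
The failure is not caused by the particular parameters above.

\begin{proposition}
Let $F$ be the hard or the soft constraint, and let $H$ be connected with positive weights inside each hyperedge. Suppose that the labels are not all equal and that no hyperedge contains two vertices with different labels. Then, for $\theta=0$, {\rm(C1)} fails for every $p\ge1$, $\tau>0$, $\rho>0$ and $u^0$.
\end{proposition}
\begin{proof}
For each $i$, some $u$ fits all labels and is constant on $e_i$, so $\min J_i=0$. A common minimizer would therefore fit all labels and be constant on every hyperedge. By connectedness it would be constant on $V$, which is impossible. The claim follows from Theorem \ref{thm}.
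\end{proof}

These statements concern a constant step size, as does \cite[Theorem 4]{SLB}. The experiments in that paper use decreasing step sizes, and we make no claim about them.

\section{Conclusion}
The convergence theorem of \cite{SLB} is false as stated. For the original algorithm, its conclusions are equivalent to the existence of a common minimizer of $J_1,\dots,J_m$. With the shifted proximal center they hold for every solvable problem and all $\tau,\rho>0$, and for the hard constraint each step remains local to one hyperedge. Convergence in all these cases comes from the single inequality \eqref{eq:descent}. The practical speed of the shifted algorithm has not been tested.

\end{document}
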